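# Fold-Back of the Delivered Lift in Drag-Tracking Guidance with a Nussbaum Saturation Compensator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yan, He and Wei handle bank angle saturation in drag tracking with a compensator built on the Nussbaum gain $e^{\mathcal X^2}\cos(\pi\mathcal X/2)$. We determine what it delivers when the demanded bank cosine $a$ lies outside $[-1,1]$. For constant $a$, under a mild condition on the gains, the mean output is exactly $2a/(1+a^2)$, so a larger demand yields less lift. The same formula governs the nonlinear entry loop on a finite flight as the compensator gain tends to infinity. If instead the tracking gains tend to infinity, with the observer started at the measured drag error, the longitudinal motion generically converges to ballistic flight. At fixed gains, a sufficiently wound-up integrator permanently disables the control of any stable linear plant with a nonzero set point. A first-order example shows that an arbitrarily small set point and constant disturbance can make the compensator states unbounded.

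## 1 Introduction

Drag tracking has been a standard form of entry guidance since the Shuttle [1]. The guidance law computes the value $a$ of $\cos\sigma$ that it needs, where $\sigma$ is the bank angle. Values far outside $[-1,1]$ are routine, because lift has little effect at the top of the atmosphere. The observer-based law of [2] leaves this constraint aside. Yan, He and Wei [3] add an integral term and the saturation compensator of Wen, Zhou, Liu and Su [4], which has also been used in missile guidance [5]. The compensator smooths the saturation by $\tanh$ and treats the slope of $\tanh$ as an unknown coefficient, to be overcome by a Nussbaum gain [6].

What bank angle does this compensator deliver when the demand cannot be met? One would expect it to hold the nearest limit. The analyses in [3,4] do not say, since they pass from a Lyapunov inequality directly to boundedness. The closest critical work also concerns boundedness. Psillakis [7] showed by example that inequalities of this kind need not give bounds for all time. Chen [8] showed that not every Nussbaum function tolerates time-varying coefficients, and Georgiou and Smith [9] exhibited the lack of robustness of Nussbaum's controller. To our knowledge, neither the saturated response of the compensator nor its closed-loop limits have been computed.

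We show that the compensator switches between the two limits, at a duty ratio that can be found exactly. Replacing a fast oscillation by an equivalent nonlinearity is a classical idea in dither theory [10] and singular perturbations [11], and [12] relates Nussbaum-type control to averaging with injected sinusoids. Here the oscillation is self-generated and the fast variables are unbounded, so we give a direct argument.

There are three contributions. First, for a constant demand $|a|>1$ and compensator parameters with $k\tau\ge1/e$, the mean output is $2a/(1+a^2)$. It is strictly smaller, in the direction of the demand, for gains such as $\mathcal X^2\cos\mathcal X$. Second, we find two limits of the guided entry trajectory on a finite flight. One follows this folded characteristic. The other is the limit that [3] proposes for reducing the tracking error, and it is ballistic under a generic condition on the trajectory and a natural initialization of the observer. Third, we prove two failures at fixed gains for stable linear plants.

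Section 2 states two lemmas and Section 3 describes the closed loop. Section 4 analyzes the guidance law, Section 5 treats stable plants, and Section 6 concludes.

## 2 Preliminary

Let $\operatorname{sat}(u)=\max\{-1,\min\{1,u\}\}$. For a demand $a(t)$ and constants $\tau,\gamma_x>0$, the compensator is

$$\dot u=-\frac u\tau+N(\mathcal X)\bar u,\qquad \dot{\mathcal X}=\gamma_x z\bar u,\qquad y=\tanh u,\qquad z=y-a. \tag{1}$$

The plant receives $\operatorname{sat}(u)$. The signal $\bar u$ is specified later. We write $s=-\mathcal X$.

**Definition 1.** An even, locally Lipschitz function $N$ is a *Nussbaum gain* if $s^{-1}\int_0^sN$ has upper limit $+\infty$ and lower limit $-\infty$ as $s\to\infty$. The gain of [3] is

$$N_0(\mathcal X)=e^{\mathcal X^2}\cos(\pi\mathcal X/2).$$

A Nussbaum gain is *moderate* if $N(\mathcal X)=E(|\mathcal X|)\cos\omega\mathcal X$, where $\omega>0$, $E\in C^1$, $E\to\infty$ and $E'/E\to\nu\in[0,\infty)$. An example is $\mathcal X^2\cos\mathcal X$.

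Both lemmas concern absolutely continuous functions $u,s$ satisfying

$$\dot u=-u/\tau+N_0(s)\bar u. \tag{2}$$

Let $\mathcal C_\delta$ be the set of numbers at distance at least $3\delta$ from every odd integer. The first lemma says that, for large $s\in\mathcal C_\delta$, the current sign of $N_0$ overrides the whole past.

**Lemma 1.** *Let (2) hold on $[t_0,T]$. Let $0<\delta<1/3$, $\Lambda\ge1$, $m\ge0$ and $M\in\mathbb R$ satisfy*

$$|s(t_0)|\le m,\qquad |u(t_0)|\le\Lambda e^{m^2},\qquad |M|,\ \tau,\ \tau^{-1},\ \delta^{-1},\ |\bar u|,\ |\dot s|\le\Lambda .$$

*Suppose that $s(t'')\ge s(t')-\delta$ whenever $t'\le t''$, that $s(T)\in\mathcal C_\delta$, and that*

$$s(T)\ge\ell_0:=m+1+\delta^{-1}\ln(4\Lambda^6).$$

*Put $q=\operatorname{sign}N_0(s(T))$.*

*(a) If $q\bar u\ge1/\Lambda$ whenever $u<M$, then $u(T)\ge M$.*

*(b) If $q\bar u\le-1/\Lambda$ whenever $u>M$, then $u(T)\le M$.*

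*Proof.* The proof is given in the Appendix. ∎

For a solution starting at time $0$, we take $m=\max_{[0,t_0]}|s|$ and use

$$m-s(t_0)\le2|s(0)|+2\int_0^{t_0}(\dot s)_-\,dt,\qquad |u(t_0)|\le\Big(|u(0)|+\int_0^{t_0}|\bar u|\,dt\Big)e^{m^2}. \tag{3}$$

Here $(\dot s)_-=\max\{-\dot s,0\}$. The first bound holds because $s(0)-\int_0^{t_0}(\dot s)_-\le s\le s(t_0)+\int_0^{t_0}(\dot s)_-$ on $[0,t_0]$. The second follows from (2).

**Lemma 2.** *Let $(u_j,s_j,\bar u_j)$ satisfy (2) on $[0,T]$, with $u_j(0)$ and $s_j(0)$ fixed. Let $y_j=\tanh u_j$, $I=[t_0,T]$ and $\Omega_j\to\infty$. Suppose that*

1. *$\int_0^{t_0}(\dot s_j)_-\,dt=o(\Omega_j)$ and $\int_0^{t_0}|\bar u_j|\,dt=O(\Omega_j)$;*
2. *on $I$, $\bar u_j$ has constant sign and $1\le|\bar u_j|=O(\Omega_j)$;*
3. *$\dot s_j/\Omega_j-b(t,y_j(t))\to0$ uniformly on $I$, where $b$ is continuous and positive on $I\times[-1,1]$.*

*Then $y_j$ and $\operatorname{sat}(u_j)$ both converge weakly in $L^2(I)$ to*

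$$\frac{b(t,-1)-b(t,1)}{b(t,-1)+b(t,1)}.$$

*Proof.* The proof is given in the Appendix. ∎

## 3 Model Derivation

The radius $r$, speed $v$ and flight path angle $\gamma$ obey

$$\dot r=v\sin\gamma,\qquad \dot v=-D-g\sin\gamma,\qquad \dot\gamma=\frac{L\cos\sigma}{v}-\Big(\frac gv-\frac vr\Big)\cos\gamma, \tag{4}$$

with $g=\mu/r^2$ and $\cos\sigma=\operatorname{sat}(u)$. As in [3], the bank rate is not limited. The *flight domain* is $r>0$, $v>0$, $|\gamma|<\pi/2$. The lift and drag accelerations $L,D$ may be any smooth positive functions of $(t,r,v)$. This includes an exponential atmosphere of scale height $h_s$ with any fixed smooth realization of the uncertainties.

For a smooth reference $D^*(t)$, define $x_1=D-D^*$, $x_2=\dot x_1$ and $\dot x_0=x_1$. Then $x_1,x_2$ are smooth functions of $(t,r,v,\gamma)$, and

$$\dot x_2=f-\ddot D^*+g_0y+\Delta_s,\qquad g_0=-\Big(\frac v{h_s}+\frac{2g}v\Big)\frac{LD\cos\gamma}{v}. \tag{5}$$

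Here $f$ is the nominal drift of [3], and $p$ below is its nominal drag rate. We use only that both are smooth in $(t,r,v,\gamma,D)$. Equation (5) defines $\Delta_s$, which is bounded on compact sets of $(t,r,v,\gamma)$, uniformly in $u$.

The guidance law of [3] consists of the observer

$$\dot{\hat x}_1=\hat x_2+\frac{h_1}{\varepsilon}(x_1-\hat x_1),\qquad \dot{\hat x}_2=f-\ddot D^*+g_0y+\frac{h_2}{\varepsilon^2}(x_1-\hat x_1), \tag{6}$$

the demand

$$a=g_0^{-1}\Big(-f+\ddot D^*-\frac{\alpha_3}{\varepsilon_0^3}x_0-\frac{\alpha_2}{\varepsilon_0^2}x_1-\frac{\alpha_1}{\varepsilon_0}\hat x_2\Big), \tag{7}$$

and the compensator (1) with $N=N_0$ and

$$\begin{gathered}\bar u=R-Kz,\qquad K=k+\tfrac12g_0^2+\tfrac12J^2,\qquad J=D\frac{\partial a}{\partial x_1},\\ R=\frac u\tau\operatorname{sech}^2u+\frac{\partial a}{\partial t}+\frac{\partial a}{\partial x_0}x_1+\frac{\partial a}{\partial x_1}p+\frac{\partial a}{\partial\hat x_2}\dot{\hat x}_2 .\end{gathered} \tag{8}$$

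All gains are positive. The term $\partial a/\partial t$ includes the variation of the vehicle variables that are treated as time signals.

**Remark 1.** In forming $\partial a/\partial x_1$, one may regard $g_0$ as independent of $D$, linear in $D$ or, through $L/D$, quadratic in $D$. We allow all three conventions. On compact sets they give

$$J=-na-\frac{\alpha_2D}{\varepsilon_0^2g_0}+O(1),\qquad n\in\{0,1,2\}. \tag{9}$$

**Remark 2.** The law printed in [3] has $\frac12z^2J^2$ where its Lyapunov calculation requires the term $\frac12zJ^2$ used in (8). The proof of Theorem 2 covers both versions. For Theorem 3, the printed version is treated in Remark 5.

## 4 Guidance Law Analysis

We begin with the compensator alone. For a constant demand and a constant gain it uses

$$\bar u=\tau^{-1}u\operatorname{sech}^2u-kz. \tag{10}$$

The system is invariant under $(a,u)\mapsto(-a,-u)$, so we may take $a\ge0$. Write $\langle F\rangle=\lim_{t\to\infty}t^{-1}\int_0^tF$.

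**Theorem 1.** *Consider (1) and (10) with constant $a$, $k\tau\ge1/e$ and any initial state.*

*(i) If $0\le a<1$ and $N$ is a Nussbaum gain, then $u$ and $\mathcal X$ are bounded and $y\to a$.*

*(ii) If $a>1$ and $N=N_0$, then $u$ is unbounded above and below, and*

$$\langle\operatorname{sat}(u)\rangle=\frac{2a}{1+a^2},\qquad \frac{\mathcal X(t)}t\to-\gamma_xk\,\frac{(a^2-1)^2}{a^2+1}.$$

*(iii) If $a>1$ and $N$ is moderate, then $\mathcal X\to-\infty$, and $\langle\operatorname{sat}(u)\rangle$ exists and is strictly less than $2a/(1+a^2)$.*

*Proof.* Since $z$ and $\bar u$ are bounded, solutions exist for all $t\ge0$. Put

$$\kappa=\max_{u\ge0}u(1-\tanh u)=\max_{u\ge0}\frac{2u}{e^{2u}+1}<\frac1e .$$

(i) Let $N^*=1/(1-a^2)$ and

$$V=\ln\cosh u-au+\frac1{\gamma_x}\int_0^{\mathcal X}(N^*-N).$$

Using $u(y+a)\ge-\kappa$, we obtain

$$\dot V=z\Big(N^*\bar u-\frac u\tau\Big)=-N^*z^2\Big(k+\frac{u(y+a)}\tau\Big)\le-N^*\Big(k-\frac\kappa\tau\Big)z^2 .$$

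The function $\ln\cosh u-au$ is bounded below and proper. The integral in $V$ has upper limit $+\infty$ as $\mathcal X\to+\infty$ and as $\mathcal X\to-\infty$. Since $V$ does not increase and $\mathcal X$ is continuous, $\mathcal X$ is bounded, and then so is $u$. Hence $z\in L^2$ and $\dot z$ is bounded, so $z\to0$.

(ii) For $a>1$ and any $N$,

$$\bar u=(1-y)\Big(k+\frac{u(1+y)}\tau\Big)+k(a-1)\ge k(a-1).$$

Thus $\dot s=\gamma_x(a-y)\bar u$ lies between two positive constants. It tends to $\gamma_xk(a\mp1)^2$ as $u\to\pm\infty$.

Let $q(t)=\operatorname{sign}N_0(s(t))$. For fixed $\delta$ and $M>0$, Lemma 1 gives $qu\ge M$ at all sufficiently late times at which $s\in\mathcal C_\delta$. The other times have upper density $O(\delta)$. As $\delta$ and $M$ are arbitrary, $u$ is unbounded on both sides and

$$\langle|\operatorname{sat}(u)-q|\rangle=0,\qquad \langle|\dot s-\gamma_xk(a-q)^2|\rangle=0.$$

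The function $\operatorname{sign}N_0$ has a bounded primitive, so $\langle q\dot s\rangle=0$. Since $q(a-q)^2=(1+a^2)q-2a$ almost everywhere, $\langle q\rangle=2a/(1+a^2)$. Finally, $\langle\dot s\rangle=\gamma_xk(1+a^2-2a\langle q\rangle)$, which is the stated rate.

(iii) Take $s$ as the independent variable. The function $W=\gamma_x(au-\ln\cosh u)$ has the sign of $u$, and

$$\frac{dW}{ds}=N(s)-\frac{u}{\tau\bar u}.$$

For $\pm u\ge0$ we have $u/(\tau\bar u)=\mu_\pm W+O(1)$, where $\mu_\pm=[\tau\gamma_xk(a\mp1)^2]^{-1}$. Hence $w=W/E(s)$ satisfies

$$w'=\cos\omega s-m_1w-m_2|w|+o(1)(1+|w|),$$

with $m_1=\nu+(\mu_++\mu_-)/2$ and $m_2=(\mu_+-\mu_-)/2$. Since $m_1>m_2>0$, the equation without the last term is a contraction. It has a unique $2\pi/\omega$-periodic solution $\bar w$. Moreover $w$ is bounded and $w-\bar w\to0$.

A non-isolated zero of $\bar w$ satisfies $\cos\omega s=0$, so the zeros have measure zero. For each $\delta>0$, we have $u\to\pm\infty$ as $s\to\infty$ within the set $\{\pm\bar w\ge\delta\}$. Let $\theta$ be the fraction of a period on which $\bar w>0$. Substituting $dt=ds/\dot s$ gives

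$$\langle\operatorname{sat}(u)\rangle=\frac{\theta(a+1)^2-(1-\theta)(a-1)^2}{\theta(a+1)^2+(1-\theta)(a-1)^2}.$$

This increases strictly with $\theta$ and equals $2a/(1+a^2)$ at $\theta=1/2$.

The periodic function $S(s)=\bar w(s)+\bar w(s+\pi/\omega)$ satisfies

$$S'=-m_1S-m_2\big(|\bar w(s)|+|\bar w(s+\pi/\omega)|\big),$$

so $S<0$ everywhere. The closed set $\{\bar w\ge0\}$ is therefore disjoint from its translate by half a period. By connectedness, the two sets leave a nonempty open set uncovered. Hence $\theta<1/2$. ∎

**Remark 3.** The mean in (ii) does not depend on $k$, $\tau$ or $\gamma_x$. The bank angle spends the fraction $(a-1)^2/(2a^2+2)$ of the time at the wrong limit. Demands $a=2,3,10$ yield mean bank cosines $0.8$, $0.6$ and about $0.2$, whereas clipping yields $1$ in each case. The values $k=\tau=1$ used in [3] satisfy the hypothesis.

We now return to the full loop, in which the demand may enter and leave saturation any number of times. Define the Lipschitz functions

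$$\Psi(a)=\begin{cases}a,&|a|<1,\\ \dfrac{2a}{1+a^2},&|a|\ge1,\end{cases}\qquad \Sigma(a)=\begin{cases}\operatorname{sat}(\operatorname{artanh}a),&|a|<1,\\ \dfrac{2a}{1+a^2},&|a|\ge1.\end{cases}$$

Let $\xi=(r,v,\gamma,x_0,\hat x_1,\hat x_2)$. Let $\xi^\infty$ solve (4), (6), (7) and $\dot x_0=x_1$ from the same initial state, with the compensator replaced by $\cos\sigma=\Sigma(a)$ and $y=\Psi(a)$.

**Theorem 2.** *Consider the closed loop of Section 3, with the initial state and all parameters except $k$ fixed. Suppose that $\xi^\infty$ exists in the flight domain on $[0,t_f]$. Then the closed-loop solution exists on $[0,t_f]$ for large $k$, and $\xi\to\xi^\infty$ uniformly as $k\to\infty$.*

*Proof.* **Step 1: compactness.** Choose a compact tube around $\xi^\infty$ inside the flight domain. Let $T_k$ be the first time at which $\xi$ reaches the boundary of the tube, or $t_f$ if there is none. Inside the tube $z$ and $\bar u$ are bounded for each $k$, so $u$ and $s$ cannot escape in finite time.

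The derivative $\dot\xi$ is bounded independently of $k$. Hold $\xi$ constant after $T_k$. Every sequence $k\to\infty$ then has a subsequence along which $T_k\to T_*>0$ and $\xi$ converges uniformly. Let $a_*(t)$ be the demand along the limit, and fix $T<T_*$.

Inside the tube, $\bar u=\tilde R-kz$ with $|\tilde R|\le C$, where $C$ does not depend on $k$. Therefore

$$\dot s=\gamma_x(kz^2-z\tilde R)\ge\gamma_x\Big(\frac{kz^2}2-\frac{C^2}{2k}\Big). \tag{11}$$

In particular, $\int_0^T(\dot s)_-\,dt=O(1/k)$.

**Step 2: infeasible demand.** On a compact interval where $|a_*|>1$, Lemma 2 applies with $\Omega=k$ and $b(t,y)=\gamma_x(a_*(t)-y)^2$. Such intervals exhaust the set $\{|a_*|>1\}$. On that set, $y$ and $\operatorname{sat}(u)$ therefore converge weakly to $2a_*/(1+a_*^2)$.

**Step 3: feasible demand.** Fix $\rho\in(0,1)$. Let $I=[t_0,t_1]\subset[0,T]$ be an interval on which $|a-a^0|\le\rho$ for all large $k$, where $a^0\in[-1,1]$ is a constant. Apply Lemma 1 on $[t_0,t]$, for $t\in I$, with $\delta=1/6$ and $\Lambda=O(k)$. By (3) and (11), $\ell_0-s(t_0)=O(\ln k)$.

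If $y<a^0-2\rho$, then $\bar u\ge k\rho-C\ge1$. If $y>a^0+2\rho$, then $\bar u\le-1$. Use $M=\operatorname{artanh}(a^0\mp2\rho)$ in parts (a) and (b) of the lemma. When this value is undefined, the corresponding bound on $y$ holds trivially. We obtain $|y-a^0|\le2\rho$ whenever $s\ge\ell_0$ lies in an interval $[4i-\frac12,4i+\frac12]$ with $i\in\mathbb Z$.

At those times $|z|\le3\rho$, so $\dot s\le10\gamma_xk\rho^2$ for large $k$. Crossing one such interval takes time at least $1/(10\gamma_xk\rho^2)$. Consequently,

$$s(t_1)-s(t_0)\le40\gamma_xk\rho^2|I|+O(\ln k).$$

Integrating (11) gives $\limsup_k\int_Iz^2\,dt\le80\rho^2|I|$.

Partition $[0,T]$ into intervals on which $a_*$ varies by at most $\rho/2$. The last estimate applies to each one that meets $\{|a_*|\le1\}$. Summing and letting $\rho\to0$ shows that $z\to0$ in $L^2$ on this set. Since $\operatorname{sat}(u)=\Sigma(y)$, we have $y\to\Psi(a_*)$ and $\operatorname{sat}(u)\to\Sigma(a_*)$ there.

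**Step 4: identification.** The equation for $\xi$ is affine in $y$ and $\operatorname{sat}(u)$, so we may pass to the limit in its integral form. By uniqueness the limit is $\xi^\infty$ on $[0,T_*]$. Thus $\xi(T_k)-\xi^\infty(T_k)\to0$, which forces $T_k=t_f$ for large $k$. Every subsequence has the same limit. ∎

The tracking error is to be reduced in [3] by decreasing $\varepsilon_0$ and $\varepsilon$. To describe that limit, call the solution of (4) and $\dot x_0=x_1$ with $\cos\sigma\equiv0$ the *ballistic trajectory*.

**Theorem 3.** *Consider the closed loop of Section 3, with all parameters except $\varepsilon_0,\varepsilon$ fixed. Fix an initial state with $\hat x_1(0)=x_1(0)$. Suppose that on $[0,t_f]$ its ballistic trajectory stays in the flight domain and satisfies $(x_0,x_1,x_2)\ne0$. Then, as $\varepsilon_0\to0$, the guided state $(r,v,\gamma,x_0)$ converges to the ballistic trajectory, uniformly in $t\in[0,t_f]$ and $\varepsilon\in(0,1]$.*

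*Proof.* Take any sequence with $\varepsilon_0\to0$ and $\varepsilon\in(0,1]$. Repeat Step 1 above for $(r,v,\gamma,x_0)$, with a tube around the ballistic trajectory.

The scaled observer error $\eta=\big((x_1-\hat x_1)/\varepsilon,\ x_2-\hat x_2\big)^T$ satisfies

$$\dot\eta=\frac1\varepsilon\begin{bmatrix}-h_1&1\\-h_2&0\end{bmatrix}\eta+\begin{bmatrix}0\\ \Delta_s\end{bmatrix}.$$

The matrix is Hurwitz and $\eta(0)$ does not depend on $\varepsilon$. Hence, for some $C,\lambda>0$,

$$|\eta|\le C(e^{-\lambda t/\varepsilon}+\varepsilon),\qquad |\hat x_2|\le C,\qquad |\dot{\hat x}_2|\le C(1+\varepsilon^{-1}e^{-\lambda t/\varepsilon}).$$

It follows that $z=O(\varepsilon_0^{-3})$ and $\int|R|\,dt=O(\varepsilon_0^{-3})$. Also $R=O(\varepsilon_0^{-3})$ uniformly for $t\ge t_0$, for any fixed $t_0>0$.

Put $n'=4$ if $n=0$ in (9), and $n'=6$ otherwise. Then $K=O(\varepsilon_0^{-n'})$. Let $\Omega=\varepsilon_0^{-6-n'}$. Since $\dot s=\gamma_x(Kz^2-zR)$,

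$$\int(\dot s)_-\,dt\le\gamma_x\int|zR|\,dt=O(\varepsilon_0^{-6})=o(\Omega),\qquad \int|\bar u|\,dt=O(\varepsilon_0^{-3-n'}).$$

Let $I\subset(0,T_*)$ be a compact interval on which the limit of $x_0$ does not vanish. Uniformly on $I$, $\varepsilon_0^3z$ tends to the nonzero function $\alpha_3x_0/g_0$. By (9), $\varepsilon_0^{n'}K$ tends to a positive continuous function. Thus Lemma 2 applies with $b$ independent of $y$, and $\operatorname{sat}(u)\to0$ weakly on $I$.

Along the limit, $x_0$ is a $C^2$ function with derivatives $x_1$ and $x_2$. Let $T_1$ be the first time at which all three vanish, or $T_*$ if there is none. The zeros of $x_0$ in $[0,T_1)$ are isolated, so the limit is ballistic on $[0,T_1]$. The hypothesis then gives $T_1=T_*$. We conclude as in Step 4. ∎

**Remark 4.** The nonvanishing hypothesis is generic. In the exponential atmosphere,

$$\frac{\partial x_1}{\partial r}=-\frac D{h_s},\qquad \frac{\partial x_1}{\partial\gamma}=0,\qquad \frac{\partial x_2}{\partial\gamma}=-D\Big(\frac v{h_s}+\frac{2g}v\Big)\cos\gamma .$$

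So $x_1=x_2=0$ defines a two-dimensional surface in $(t,r,v,\gamma)$. The initial states $(r,v,\gamma)$ whose ballistic trajectories meet it have measure zero. The theorem therefore applies even to a flyable reference and arbitrarily small initial errors. The limiting drag error is that of an unguided vehicle.

**Remark 5.** With the printed term of Remark 2, Theorem 3 still holds if $x_0(0)=0$, $x_1(0)\ne0$ and the ballistic $x_0$ has no zero in $(0,t_f]$. Consider an interval $[0,T]$ that ends before the first positive zero of the limiting $x_0$. For small $\varepsilon_0$, $z$ has constant sign there. Near $t=0$ this holds because $x_0$ and $x_1$ have the same sign. So the term $-\frac12\gamma_xz^3J^2$ of $\dot{\mathcal X}$ has constant sign, and the other terms have $L^1$ norm $O(\varepsilon_0^{-6})$. As $N_0$ is even, Lemma 2 applies with $s=\mathcal X$ or $s=-\mathcal X$ and $\Omega=\varepsilon_0^{-9-n'}$. Again $b$ is independent of $y$, and the proof ends as before.

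## 5 Results for Stable Plants

The next two results hold at fixed gains on an infinite horizon. The plants are exponentially stable, so the failures cannot be attributed to unstable entry dynamics.

The first concerns integral action. Let $A$ be Hurwitz, $B$ a column vector, $F,H$ row vectors and $c>0$ a set point. Consider

$$\dot\zeta=A\zeta+B\operatorname{sat}(u),\qquad \dot w=c-H\zeta,\qquad a=w+F\zeta, \tag{12}$$

together with (1), where $N=N_0$ and $\bar u=\tau^{-1}u\operatorname{sech}^2u+\dot a-kz$. The case $c<0$ is symmetric.

**Theorem 4.** *Fix any $k,\tau,\gamma_x>0$ and any $\zeta(0),u(0),\mathcal X(0)$. If $w(0)$ is sufficiently large, then $a(t)\to\infty$ and $\zeta(t)\to0$. Thus the plant settles where it would with no input.*

*Proof.* Put $a_0=a(0)$. Both $\zeta$ and $\dot a$ are bounded independently of $a_0$, and all constants below are independent of $a_0$ and $t$. Let $[0,T)$ be the maximal interval on which $a(t)>(a_0+ct)/2$. There $a(t)$ is comparable to $a_0+t$. For large $a_0$ and some $c_1>0$,

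$$\bar u\ge1,\qquad \dot s=\gamma_xka^2\big(1+O(1/a)\big),\qquad s(t)\ge s(0)+c_1t\,a(t)^2.$$

Apply Lemma 1 on $[0,t]$ with $m=|s(0)|$, $M=\pm1$, $\delta=1/a(t)$ and $\Lambda=O(a(t)^2)$. Then $\ell_0=O(a\ln a)$, so $s(t)\ge\ell_0$ for $t\ge a_0^{-1/2}$. From that time on, $\operatorname{sat}(u)=\operatorname{sign}N_0(s)$ unless $s$ is within $3/a$ of an odd integer.

Let $I\subset[a_0^{-1/2},T)$ be an interval of length at most one, and let $t\in I$. The exceptional values of $s$ on $I$ have measure $O(a(t))$, and $\operatorname{sign}N_0$ has a bounded primitive. Changing the variable of integration to $s$ gives

$$\int_I\operatorname{sat}(u)\,dt'=O(1/a(t)). \tag{13}$$

In the variation of constants formula for $\zeta$, integrate by parts over unit intervals. This gives $\zeta(t)=e^{At}\zeta(0)+O(a_0^{-1/2})$ on $[0,T)$. Therefore

$$a(t)\ge a_0-O(1)+\big(c-O(a_0^{-1/2})\big)t,$$

which forces $T=\infty$ for large $a_0$. So $a\to\infty$. The integrals in (13) then tend to zero, and the same integration by parts gives $\zeta\to0$. ∎

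**Remark 6.** Take $A=-1$, $B=H=1$, $F=0$ and $0<c<1$. With plain clipping, $u=a$, the proper function

$$V=\tfrac12(\zeta-c)^2+\int_c^w\big(\operatorname{sat}(w')-c\big)\,dw'$$

has derivative $-(\zeta-c)^2$. By LaSalle's principle that loop is globally asymptotically stable. Adding the compensator destroys this property for every choice of its gains.

The second result needs neither an integrator nor a large initial state. Consider

$$\dot\zeta=-2\zeta+\operatorname{sat}(u)+d,\qquad \tilde\zeta=\zeta-c, \tag{14}$$

with a constant disturbance $d$ and a constant set point $c$. Backstepping in the manner of [4], with no unknown parameters and $\tau=1$, gives (1) with

$$a=2c-\tilde\zeta,\qquad \bar u=u\operatorname{sech}^2u+(2\zeta-y)-\tilde\zeta-z. \tag{15}$$

Here $2\zeta-y$ is the known part of $\dot a$. Put $\bar d=d+\operatorname{sat}(u)-y$. Then $V=(\tilde\zeta^2+z^2)/2$ satisfies

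$$\dot V\le-V+\bar d^{\,2}+\gamma_x^{-1}\big(N(\mathcal X)\operatorname{sech}^2u-1\big)\dot{\mathcal X}.$$

This is the kind of inequality from which boundedness is inferred in [3,4]. Let $\varphi(u)=2\tanh u-u\operatorname{sech}^2u$.

**Theorem 5.** *Let $N$ be moderate, or let $N=N_0$ and $\omega=\pi/2$. Let $\gamma_x>0$ and $0<\beta\le1$, and put $c=\varphi(\beta)/4$ and $d=-2\beta$. Then the solution of (1), (14), (15) starting at $\zeta=u=\mathcal X=0$ satisfies*

$$\mathcal X\to-\infty,\qquad \liminf_{t\to\infty}u=-\infty,\qquad \limsup_{t\to\infty}|\tilde\zeta|\ge\tfrac12\big(1-e^{-1/(4\omega\gamma_x)}\big).$$

*The last bound does not depend on $\beta$, although $c$ and $d$ tend to zero with $\beta$.*

*Proof.* The signals $\zeta,z,\bar u$ are bounded, so the solution is global. Substitution gives

$$\bar u=\varphi(\beta)-\varphi(u),\qquad z=y+\zeta-3c.$$

We have $\varphi'=(1+2u\tanh u)\operatorname{sech}^2u>0$, $|\varphi|<2$ and $\tanh\beta\le\varphi(\beta)\le2\beta$.

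At $u=\beta$ we have $\dot u=-\beta$, so $u<\beta$ and $\bar u>0$ at all times. By (14), $-3/2\le\zeta\le0$ and $\limsup\zeta\le-\beta/2$. Therefore

$$\limsup z\le\tanh\beta-\frac\beta2-\frac34\tanh\beta\le-\frac\beta4,$$

and eventually $\dot s\ge\gamma_x\beta\bar u/8>0$. If $s$ were bounded, $\bar u$ and $N\bar u$ would be integrable. Then $u\to0$ and $\bar u\to\varphi(\beta)>0$, a contradiction. Hence $s\to\infty$.

Since $|z|\le4$ and $\bar u\le4$, we have $|\dot s|\le16\gamma_x$. Each passage through an interval where $\cos\omega s\le-1/2$ thus lasts at least $\pi/(24\omega\gamma_x)$, which exceeds $t_*=1/(8\omega\gamma_x)$. During such a passage $N\le-Q$, where $Q\to\infty$ along successive passages, so $\dot u\le-u-Q\bar u$.

Fix $M\ge1$. For large $Q$, the function $u+Q(\varphi(\beta)-\varphi(u))$ is positive on $[-M,\beta]$. So $u$ reaches $(-\infty,-M]$ within the time

$$\int_{-M}^{\beta}\frac{du}{u+Q(\varphi(\beta)-\varphi(u))},$$

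and stays there for the rest of the passage. This time tends to zero as $Q\to\infty$, by dominated convergence. Hence $\liminf u=-\infty$, and $\operatorname{sat}(u)=-1$ on arbitrarily late intervals of length $t_*$. At the end of each one, (14) gives $\tilde\zeta\le\zeta\le-\frac12(1-e^{-2t_*})$. ∎

**Remark 7.** Slow drift followed by bursts is a familiar mechanism in adaptive control [13], and the gap between finite-time and infinite-time bounds was identified in [7]. Theorem 5 shows that the gap is realized by the saturation compensator itself.

## 6 Conclusions

Under a constant infeasible demand and $k\tau\ge1/e$, the compensator of [3] alternates between full lift up and full lift down, with mean output $2a/(1+a^2)$. On a finite flight, this characteristic describes the nonlinear entry loop as $k\to\infty$, while $\varepsilon_0\to0$ gives ballistic flight under the hypotheses of Theorem 3. On stable linear plants the compensator can destroy global stability, and it can produce unbounded signals from arbitrarily small inputs.

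These results do not contradict the simulations in [3]. Those cover a finite flight with $k=1$, $\varepsilon_0=6.5$ and $\gamma_x=5\times10^{-4}$, a regime about which our limit theorems make no claim.

## APPENDIX

### The Proof of Lemma 1

Part (b) follows from part (a) on replacing $(u,\bar u,M)$ by $(-u,-\bar u,-M)$.

For (a), put $\ell=s(T)$ and $Z=e^{(\ell-2\delta)^2}$. Let $t_1$ be the first time at which $s=\ell-2\delta$. On $[t_0,t_1]$,

$$-(\ell-2\delta)\le-m-\delta\le s\le\ell-2\delta,$$

so (2) gives $|u(t_1)|\le\Lambda e^{m^2}+\tau\Lambda Z\le2\Lambda^2Z$.

On $[t_1,T]$ we have $\ell-3\delta\le s\le\ell+\delta$, and hence $qN_0(s)\ge0$. Let $w=\max\{M-u,0\}$. Wherever $w>0$,

$$\dot w\le\frac{\Lambda-w}{\tau}-\frac{|N_0(s)|}{\Lambda}. \tag{16}$$

Thus $w\le\max\{w(t_1),\Lambda\}\le3\Lambda^2Z$ on $[t_1,T]$.

Since $T-t_1\ge2\delta/\Lambda\ge\Lambda^{-2}$, the interval $[T-\Lambda^{-2},T]$ lies in $[t_1,T]$. On it $|s-\ell|\le\delta$, so $|\cos(\pi s/2)|\ge\delta$. As $\ell\ge3\delta$,

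$$|N_0(s)|\ge\delta e^{(\ell-\delta)^2}\ge\Lambda^{-1}e^{\ell\delta}Z\ge4\Lambda^5Z.$$

By (16), $\dot w\le\Lambda^2-4\Lambda^4Z\le-3\Lambda^4Z$ wherever $w>0$ in this interval. The interval has length $\Lambda^{-2}$, so $w(T)=0$. ∎

### The Proof of Lemma 2

Fix $\delta\in(0,1/3)$ and $M\ge1$, and put $q_j=\operatorname{sign}(N_0(s_j)\bar u_j)$. For large $j$, the ratio $\dot s_j/\Omega_j$ lies between two positive constants on $I$. By (3) and the hypotheses, Lemma 1 applies on $[t_0,t]$ with $\Lambda=O(\Omega_j)$ and $\ell_0-s_j(t_0)=o(\Omega_j)$.

Hence $q_ju_j\ge M$, except at times when $s_j<\ell_0$ or $s_j\notin\mathcal C_\delta$. These times have measure $O(\delta)+o(1)$. Since $\delta$ and $M$ are arbitrary,

$$y_j-q_j\to0\quad\text{and}\quad\operatorname{sat}(u_j)-q_j\to0\quad\text{in }L^2(I). \tag{17}$$

The sign of $\bar u_j$ is constant, so $\big|\int_{I'}q_j\dot s_j\,dt\big|\le2$ for every subinterval $I'\subset I$. Divide by $\Omega_j$ and use the third hypothesis and (17). The bounded sequence $q_jb(t,q_j)$ then converges weakly to zero. With $b_\pm=b(t,\pm1)$, we have almost everywhere

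$$2q_jb(t,q_j)=(b_+-b_-)+q_j(b_++b_-).$$

So $q_j$ converges weakly to $(b_--b_+)/(b_-+b_+)$, and (17) completes the proof. ∎
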